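# How Much Does the Eigengap Regularize?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In supervised spectral clustering, the weights of a similarity function are fitted on clustered data sets and then reused on new ones. Meilă and Shortreed regularize this fit with the *eigengap*, which makes the clustering of a training set essentially unique. We ask whether the eigengap also reduces the number of training sets needed. It does, by an amount that depends on the geometry of the features. Consider $F$ unbounded weights, data sets of $n$ points with comparable degrees, and an eigengap of at least $\gamma\ge e^{-n}$. If the normalized cut is small relative to the eigengap, the optimal number of training sets has order $F\log\log(1/\gamma)$ for coordinate differences, $F\log\log(n/\gamma)$ for metrics, and $F\log n$ for arbitrary dissimilarities, up to an additive $O(F\log F)$. Without a floor on the eigengap, even coordinate differences require $\Omega(F\log n)$. If only the *integrality gap* is small, the dependence on $\gamma$ becomes $\log(1/\gamma)$, and this is sharp for a learner that may return any fitting weights.

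**Keywords:** Spectral Clustering, Eigengap, Regularization, Sample Complexity, Normalized Cut

## 1. Introduction

A regularizer is expected to make a good fit on the training data carry over to new data. For the margin of a linear classifier this is a theorem: a large margin gives a sample size independent of the dimension.

Meilă and Shortreed (2006) give the eigengap the same role in spectral clustering. They learn the weights $\theta$ of the similarity $e^{-\theta^Tx}$ by minimizing the integrality gap of the target clustering, subject to a lower bound on the eigengap. Their justification is a stability theorem, by which the target is essentially the only good clustering when the gap-eigengap ratio is small.

That theorem concerns a single similarity matrix, so it says nothing about the next data set. It also involves only the ratio, and so gives no reason to want the eigengap itself large. Moreover, the eigengaps learned on the Bull's eye data are around $10^{-3}$, which would be a very weak margin for a classifier.

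This paper determines what the eigengap contributes to generalization. When the features are distances, it bounds the weights, in units set by the data. As a result the number of training sets depends very weakly, or not at all, on the number of points in each. A tiny eigengap is enough for this, but a small gap-eigengap ratio alone is not.

Section 2 fixes the notation and section 3 states the problem. Sections 4 and 5 give the upper and lower bounds, and section 6 discusses them. The proofs of the two theorems follow the discussion.

## 2. Notation and Background

### 2.1 The Spectrum

Let $S$ be a symmetric non-negative matrix on a set $V$ of $\nu$ points, with positive degrees $D_i=\sum_jS_{ij}$. Write $D=\operatorname{diag}(D_i)$, $\mathit{Vol}\,A=\sum_{i\in A}D_i$ and $\mathit{Cut}(A)=\sum_{i\in A,j\notin A}S_{ij}$. The matrix $P=D^{-1}S$ has eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots$. The numbers $\mu_k=1-\lambda_k$ are the min-max values of

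$$\mathcal R(v)=\frac{\mathcal E(v)}{v^TDv},\qquad \mathcal E(v)=\sum_{i<j}S_{ij}(v_i-v_j)^2 .$$

For a set $A$ we write $\mathcal R(A)=\mathcal R(1_A)=\mathit{Cut}(A)/\mathit{Vol}\,A$. If $A_1,\dots,A_{K+1}$ are disjoint and nonempty, then

$$\mu_{K+1}\le 2\max_k\mathcal R(A_k). \tag{1}$$

This standard fact holds because each pair of points meets at most two of the sets, so that $\mathcal E(\sum c_k1_{A_k})\le2\sum c_k^2\mathit{Cut}(A_k)$.

### 2.2 Cut, Gap and Eigengap

For a clustering $\mathcal C=\{C_1,\dots,C_K\}$ with $2\le K<\nu$, let

$$\mathit{MNCut}(\mathcal C)=\sum_{k=1}^K\mathcal R(C_k),\qquad \mathit{gap}(\mathcal C)=\mathit{MNCut}(\mathcal C)-\sum_{k=1}^K\mu_k,\qquad \Delta_K=\mu_{K+1}-\mu_K .$$

The gap is non-negative, so $\mu_K\le \mathit{MNCut}\le K$. The clustering error $CE(\mathcal C,\mathcal C')$ is the fraction of misassigned points under the best matching of labels. It is a metric.

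We write $\log t$ for $\max\{1,\ln t\}$.

## 3. The Generalization Problem

### 3.1 Set-Up

A *data set* $z$ consists of $\nu\le n$ points, features $x_{ij}=x_{ji}\in\mathbb R_+^F$ with $x_{ii}=0$, and a target $K$-clustering $\mathcal C$. Weights $\theta\in\mathbb R_+^F$ define $S_{ij}=e^{-\theta^Tx_{ij}}$. Neither the weights nor the features are bounded. We consider three nested classes of features.

* *Coordinate features:* the points are vectors $y_i\in\mathbb R^F$, and feature $f$ is $|y_{if}-y_{jf}|$ or its square.
* *Metric features:* for each $f$, the values $\sqrt{x_{ij,f}}$ satisfy the triangle inequality. This includes all metrics and all squared metrics.
* *Arbitrary features:* there is no further condition.

Let the quality term $q$ be either *gap* or *MNCut*. Fix $\gamma,r\in(0,1]$ and $\omega\in[1,n]$. We say that $\theta$ *fits* $z$ if

$$\Delta_K\ge\gamma,\qquad q(\mathcal C)\le r\Delta_K,\qquad \min_iD_i\ge\frac{\mathit{Vol}\,V}{\omega\nu}. \tag{2}$$

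It *nearly fits* $z$ if (2) holds with $\gamma/2,\,2r,\,2\omega$ in place of $\gamma,\,r,\,\omega$.

The first condition is the regularizer and the second is the hypothesis of the stability theorem. The third converts volumes into numbers of points, and is vacuous when $\omega=n$. We use the stability theorem in the following form.

**Proposition 1** *If $r<1/16$ and $\theta$ nearly fits $z$, then every $K$-clustering $\hat{\mathcal C}$ minimizing MNCut has $CE(\mathcal C,\hat{\mathcal C})\le16r\omega$.*

**Proof** Let $Y$ have columns $D^{1/2}1_{C_k}/\sqrt{\mathit{Vol}\,C_k}$, and define $\hat Y$ likewise. Let $U$ hold the top $K$ orthonormal eigenvectors of $D^{-1/2}SD^{-1/2}$. Meilă and Shortreed (2006, Lemma 6) show that every clustering satisfies $K-\|U^TY\|_F^2\le \mathit{gap}(\mathcal C)/\Delta_K$. The left side equals $\frac12\|YY^T-UU^T\|_F^2$. Both clusterings have gap at most $2r\Delta_K$, so the triangle inequality gives

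$$K-8r\le\|Y^T\hat Y\|_F^2=\sum_l\sum_k\frac{\mathit{Vol}(C_k\cap\hat C_l)}{\mathit{Vol}\,\hat C_l}\cdot\frac{\mathit{Vol}(C_k\cap\hat C_l)}{\mathit{Vol}\,C_k}.$$

Each inner sum is an average of numbers in $[0,1]$, so each is at least $1-8r>1/2$. Hence every $\hat C_l$ contains at least a fraction $1-8r$ of the volume of some $C_k$, and different $l$ give different $k$. The misassigned points have total volume at most $8r\,\mathit{Vol}\,V$, and each has volume at least $\mathit{Vol}\,V/(2\omega\nu)$. ■

The learner receives $m$ independent data sets from an unknown distribution $Q$. To avoid questions of measurability we take $Q$ to have countable support. Let $\widehat{err}(\theta)$ be the fraction of training sets that $\theta$ does not fit. Let $err(\theta)$ be the probability that $\theta$ does not nearly fit a new data set from $Q$.

### 3.2 Previous Work

Criteria for learning the similarity were proposed by Meilă and Shi (2001) and Bach and Jordan (2006). The eigengap was added by Meilă et al. (2005) and Meilă and Shortreed (2006). To our knowledge, its effect on the number of training sets has not been analyzed.

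Treating a whole problem instance as one example is the model of Gupta and Roughgarden (2017). The nearest results in this model concern graph-based semi-supervised labeling. Balcan and Sharma (2021) show that a single Gaussian bandwidth can have pseudo-dimension $\Omega(n)$. Balcan et al. (2024) give upper bounds polynomial in $n$ for several kernel weights, and Du et al. (2025) obtain $\Theta(\log n)$ for certain one-parameter families on a given graph. These results make no spectral assumption, and all of them grow with $n$. From this literature we borrow the use of binary digits to shatter a set of instances, and the idea of approximating the dependence on $\theta$ by a simpler piecewise one (Balcan et al., 2020).

Closest in spirit are Ashtiani and Ben-David (2015), who learn a representation for $k$-means from a clustered subsample of one data set. They combine uniqueness of the optimal clustering with a covering argument, as we do. They assume that the representations take values in a bounded cube, and their bound is logarithmic in the inverse uniqueness margin. Here boundedness must be derived from the eigengap, and the dependence can be doubly logarithmic.

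That eigenvalues limit distances in a graph goes back to Alon and Milman (1985) and Chung et al. (1996). Our version uses region growing (Leighton and Rao, 1999). We also use random partitions to find disjoint sets with small cuts, as in Lee et al. (2014).

## 4. The eigengap as a regularizer

### 4.1 The Generalization Bound

All our bounds are expressed through the quantity $\Lambda$ in Table 1.

Table 1: **The value of $\Lambda$.** About $F\log\Lambda$ training sets are needed.

| Quality term | Coordinate | Metric | Arbitrary |
|---|---|---|---|
| $q=\mathit{gap}$ | $\gamma^{-1}\log\omega$ | $\gamma^{-1}\log n$ | $n/\gamma$ |
| $q=\mathit{MNCut}$ | $\log(\omega/\gamma)$ | $\log(n/\gamma)$ | $n\log(1/\gamma)$ |

**Theorem 2** *There is an absolute constant $C$ such that, in each case of Table 1 and for every $Q$, with probability at least $1-\delta$ all $\theta\in\mathbb R_+^F$ satisfy*

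$$err(\theta)\le2\,\widehat{err}(\theta)+C\,\frac{F\log(mK\Lambda/r)+\log(1/\delta)}{m}.$$

Thus the quality and the eigengap observed in training persist on new data, up to a factor of 2. The bound is uniform in $\theta$, so it covers any local optimum found by gradient descent. For coordinate features it does not involve $n$.

### 4.2 Where the Bound Comes From

Large weights on metric features break a data set into many weakly connected pieces. By (1), an eigengap allows at most $K$ such pieces. Lemma 8 turns this into the inequality

$$\theta_f\rho_f=O\big(\gamma^{-2}\log^3(nK/(r\gamma))\big),$$

where $\rho_f$ measures the spread of feature $f$ around $K$ centers. For coordinate features, the eigengap also forces the degrees to be proportional to the number of points, and this removes $n$ from the inequality.

Each weight therefore matters only within a few windows, which are short on a logarithmic scale. The sample size is governed by the logarithm of the number of distinguishable values in these windows, which explains the double logarithm. The gap needs a finer resolution than the *MNCut*, because it is a difference of two numbers that may both be much larger than $\Delta_K$.

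## 5. Lower bounds

Every factor in Table 1 is necessary.

**Theorem 3** *Fix $r\le1/200$. There are $c,\gamma_0,n_0>0$, depending only on $r$, with the following property. Let $K=2$, $F\ge4$, $\gamma\le\gamma_0$, $n\ge n_0$ and $2\le\omega\le n$. In any case of Table 1, and for any $m\ge1$, put*

$$\varepsilon=\min\Big\{\frac18,\ \frac{cF\log\min\{\Lambda,n\}}m\Big\}.$$

*(a) There is a distribution $Q$, all of whose data sets are fitted by one weight vector, for which $\mathbb E\sup\{err(\theta):\widehat{err}(\theta)=0\}\ge\varepsilon$.*

*(b) Let $q=\mathit{MNCut}$ and $\omega=2$. Take any rule that maps the training sets and the features of a test set to a 2-clustering. There is a distribution $Q$, all of whose data sets are fitted by one weight vector, on which the rule has $CE\ge1/4$ with probability at least $\varepsilon$.*

In (b) the probability is over both the training and the test data. The rule need not compute weights or eigenvectors.

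**Corollary 4** *Let $K=\omega=2$, $r=1/200$, $F\ge4$, $q=\mathit{MNCut}$, $n\ge n_0$ and $e^{-n}\le\gamma\le\gamma_0$. Let $m^*$ be the least number of training sets with which some rule attains $CE<1/4$ with probability at least $0.9$, whenever one weight vector fits all the data sets of $Q$. Then $m^*=\Omega(FL)$ and $m^*=O(FL+F\log F)$, where*

$$L=\begin{cases}\log\log(1/\gamma)&\text{for coordinate features,}\\ \log\log(n/\gamma)&\text{for metric features,}\\ \log n&\text{for arbitrary features.}\end{cases}$$

**Proof** In this range, $\log\Lambda$ and $\log\min\{\Lambda,n\}$ both have order $L$. The lower bound is Theorem 3(b). For the upper bound, choose any $\theta$ that fits the training sets, minimize the *MNCut* of the test set, and apply Theorem 2 and Proposition 1. ■

## 6. Discussion and conclusions

The results bear on three choices made by Meilă and Shortreed.

The first is to constrain the eigengap instead of minimizing the gap-eigengap ratio. They made this choice for numerical reasons, and there is also a statistical one. Taking $\gamma=e^{-n}$ in Corollary 4 shows that, if only the ratio is controlled, every learner needs $\Omega(F\log n)$ training sets even for coordinate features. Any fixed floor $\gamma$ removes this dependence on $n$.

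The second is to prefer the gap to the *MNCut*, because it restricts the weights less. The price is a term $\log(1/\gamma)$ in place of $\log\log(1/\gamma)$. In the example behind this term, the overfitted weights have gap exactly zero on every training set, so they are a global optimum of the constrained problem. Yet on the unseen data sets, clustering by the top two eigenvectors has error $1/2$.

The third is to allow features that are not distances. For these, a constant eigengap still leaves a lower bound of $\Omega(F\log n)$. The regularizer gets its strength from the triangle inequality.

Some questions remain open. Our lower bounds are for $K=2$, and we do not know whether the term $F\log F$ is needed. The factors $1/\gamma$ and $\log\omega$ are proved necessary only in the sense of Theorem 3(a), and a learner that chooses carefully among the fitting weights might avoid them. Finally, we count whole data sets and ignore computation. Learning from a single large data set would require a model of how its points are drawn.

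## Proof of Theorem 2

For each data set we cut the weight space into a small number of cells, such that if one vector in a cell fits, then all vectors in it nearly fit. Put

$$b=\begin{cases}K/\gamma&\text{if }q=\mathit{gap},\\ 1&\text{if }q=\mathit{MNCut},\end{cases}\qquad h=\frac r{48(b+K)}.$$

In both cases a fit implies $\mathit{MNCut}(\mathcal C)\le b\Delta_K$.

**Lemma 5** *Let $S,S',E$ be symmetric and non-negative, where $S$ has positive degrees. Let $\eta\le1/6$ and $\gamma\le1$. Suppose that $|S_{ij}-S'_{ij}|\le\eta S_{ij}+E_{ij}$ and $\sum_jE_{ij}\le\eta\gamma D_i$. Then $|D_i-D'_i|\le2\eta D_i$, and*

$$|\mu_k-\mu'_k|\le6\eta(\mu_k+\gamma),\qquad |\mathit{MNCut}-\mathit{MNCut}'|\le6\eta(\mathit{MNCut}+K\gamma).$$

**Proof** Summing over $j$ gives the bound on the degrees. From $(v_i-v_j)^2\le2v_i^2+2v_j^2$ we get $|\mathcal E(v)-\mathcal E'(v)|\le\eta\mathcal E(v)+2\eta\gamma\,v^TDv$. Therefore

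$$|\mathcal R'-\mathcal R|=\frac{|\mathcal E'-\mathcal R\,v^TD'v|}{v^TD'v}\le\frac{3\eta\mathcal R+2\eta\gamma}{1-2\eta}\le6\eta(\mathcal R+\gamma).$$

Apply this in the min-max formula and to the cluster indicators. ■

Since $S_{ii}=1$, the bound $D_i\ge\nu/\kappa$ always holds with $\kappa=n$. For coordinate features the eigengap gives a value independent of $n$.

**Lemma 6** *If the features are coordinate features and $\theta$ fits $z$, then $D_i\ge\nu/\kappa$ for all $i$, with $\kappa=4eK^2\omega\lceil8F^2\omega/\gamma\rceil^F$.*

**Proof** Absorb the weights into the coordinates, so that $S_{ij}=\prod_f\varphi_f(y_{if}-y_{jf})$, with $\varphi_f(t)$ equal to $e^{-|t|}$ or $e^{-t^2}$. Both functions are positive definite. So are $(1-|t|)e^{-|t|}$ and $(1-2t^2)e^{-t^2}$, whose Fourier transforms are $4w^2/(1+w^2)^2$ and $\frac{\sqrt\pi}2w^2e^{-w^2/4}$.

By the Schur product theorem, the matrix with entries $(1-|y_{if}-y_{jf}|)S_{ij}$, respectively $(1-2(y_{if}-y_{jf})^2)S_{ij}$, is positive semidefinite. Its entries thus have a non-negative sum. Using Cauchy–Schwarz in the second case, we obtain for every $f$

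$$\sum_{i,j}|y_{if}-y_{jf}|\,S_{ij}\le \mathit{Vol}\,V .$$

Cut $\mathbb R^F$ into cubes of side $\ell=8F\omega/\gamma$ by a randomly shifted grid. Points $i,j$ are separated with probability at most $\|y_i-y_j\|_1/\ell$. Hence for some shift the cubes $B$ satisfy $\sum_B\mathit{Cut}(B)\le\gamma\,\mathit{Vol}\,V/(8\omega)$.

The cubes with $\mathcal R(B)>\gamma/4$ then have total volume at most $\mathit{Vol}\,V/(2\omega)$, so by (2) they contain at most $\nu/2$ points. Since $\mu_{K+1}\ge\gamma$, inequality (1) allows at most $K$ other nonempty cubes. One of these contains at least $\nu/(2K)$ points.

Divide this cube into $J=\lceil F\ell\rceil^F$ cubes of side at most $1/F$. Within each, $S_{ij}\ge1/e$. By Cauchy–Schwarz, $\mathit{Vol}\,V\ge\nu^2/(4eK^2J)$, and the last condition in (2) finishes the proof. ■

From now on, $\kappa$ has this value for coordinate features and equals $n$ otherwise. Let $T=\ln(\kappa/(h\gamma))$. Whenever $\theta$ fits $z$,

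$$\nu e^{-T}\le h\gamma D_i\quad\text{for all }i. \tag{3}$$

Call $\theta,\theta'$ *close on $z$* if, for every pair $i,j$, the numbers $\theta^Tx_{ij}$ and $\theta'^Tx_{ij}$ either differ by at most $h/2$ or are both at least $T$.

**Lemma 7** *If $\theta$ fits $z$ and $\theta'$ is close to $\theta$ on $z$, then $\theta'$ nearly fits $z$.*

**Proof** We have $|S_{ij}-S'_{ij}|\le hS_{ij}+e^{-T}$, so by (3) Lemma 5 applies with $\eta=h$. The gap and the *MNCut* change by at most $12h(\mathit{MNCut}+K\gamma)$. The eigengap changes by at most $6h(\Delta_K+2\mu_K+2\gamma)$. Both amounts are at most $12h(b+K)\Delta_K=r\Delta_K/4$.

It follows that $\Delta'_K\ge\frac34\Delta_K$ and $q'\le\frac54r\Delta_K\le2r\Delta'_K$. The ratio of the average to the minimum degree grows by a factor of at most $(1+2h)/(1-2h)\le2$. ■

Let $\rho_f$ be the largest number such that some $K+1$ points have all their pairwise values $x_{ij,f}$ at least $\rho_f$.

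**Lemma 8** *If the features are metric and $\theta$ fits $z$, then $\theta_f\rho_f\le R$ for all $f$, where $R=38^2\,T^3/\gamma^2$.*

**Proof** By Minkowski's inequality, $d(i,j)=\sqrt{\theta^Tx_{ij}}$ satisfies the triangle inequality. By (3), the points farther than $\sqrt T$ from a point $j$ contribute at most $\gamma D_j/8$ to $D_j$.

Fix $i$ and let $B_t=\{j:d(i,j)\le t\sqrt T\}$. Then $|B_1|\ge D_i/2$, so $\mathit{Vol}\,B_1\ge\nu^2/(2\kappa^2)$, whereas $\mathit{Vol}\,V\le\nu^2$. We have $\ln(2\kappa^2)\le2T$ and $\ln(1+\gamma/8)\ge\gamma/9$. Hence some integer $1\le t\le19T/\gamma$ satisfies $\mathit{Vol}\,B_{t+1}\le(1+\gamma/8)\mathit{Vol}\,B_t$. For this $t$,

$$\mathit{Cut}(B_t)\le \mathit{Vol}(B_{t+1}\setminus B_t)+\tfrac\gamma8\mathit{Vol}\,B_t\le\tfrac\gamma4\mathit{Vol}\,B_t .$$

So every point is the center of a ball of radius at most $\sqrt R/2$ with $\mathcal R\le\gamma/4$. If $\theta_f\rho_f>R$, then $K+1$ of these balls are disjoint. By (1) this gives $\mu_{K+1}\le\gamma/2$, a contradiction. ■

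**Lemma 9** *For every $z$ there is a list of at most $W=(FK\Lambda/r)^{O(1)}$ affine inequalities in $\theta$ with the following property. If $\theta$ fits $z$, and $\theta'$ satisfies exactly the same inequalities of the list, then $\theta'$ is close to $\theta$ on $z$.*

**Proof** For arbitrary features, take $\theta^Tx_{ij}\le kh/2$ for all $i,j$ and $k=1,\dots,\lceil2T/h\rceil$. There are at most $n^2\lceil2T/h\rceil$ of these.

For metric features, fix $f$ and choose a maximal set of centers whose pairwise values $x_{ij,f}$ exceed $\rho_f$. There are at most $K$ centers, and each point has value at most $\rho_f$ with one of them. The *scales* of $f$ are the positive numbers among $\rho_f$ and the values between centers. There are at most $K^2$ scales.

Let $x=x_{ij,f}>0$, and let $\sigma$ be the value between the centers of $i$ and $j$. Then $|\sqrt x-\sqrt\sigma|\le2\sqrt{\rho_f}$. If $\sigma\le16\rho_f$, then $x\le36\rho_f$, and we assign $x$ to the scale $\rho_f$. Otherwise $\sigma/4\le x\le9\sigma/4$, and we assign $x$ to the scale $\sigma$.

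Put $\xi=h/(2F)$ and $u_k=(\xi/36)(1+\xi/T)^k$. Let $k^*$ be the first index with $u_{k^*}\ge R$. The list consists of the inequalities $\theta_f\sigma\le u_k$, for every $f$, every scale $\sigma$ of $f$, and $0\le k\le k^*$. As $\ln(1/\gamma)\le T$, its length is $(FKT/h)^{O(1)}$.

Take $\theta,\theta'$ as in the statement, and a value $x$ assigned to a scale $\sigma$. There are three cases for the pair $\theta_f\sigma,\ \theta'_f\sigma$.

* Both are at most $u_0$. Then $|\theta_f-\theta'_f|x\le36u_0=\xi$.
* Both lie in one interval $(u_k,u_{k+1}]$. Then $\theta_fx$ and $\theta'_fx$ are either both at least $T$, or within $\xi$ of each other.
* Both exceed $u_{k^*}$. By Lemma 8, $\sigma\ne\rho_f$. So $x\ge\sigma/4$, and both $\theta_fx$ and $\theta'_fx$ exceed $R/4\ge T$.

All terms of $\theta^Tx_{ij}$ are non-negative, so summing over $f$ shows that $\theta,\theta'$ are close.

Finally, $1/h\le96K/(r\gamma)$ for the gap and $1/h\le96K/r$ for the *MNCut*. Also $T=O(\log(nK/(r\gamma)))$ when $\kappa=n$, and $T=O(F\log(FK\omega/(r\gamma)))$ for coordinate features. Substitution gives the bound on $W$ in all six cases. ■

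Call two weight vectors equivalent for $z$ if they satisfy the same inequalities of its list. Let $g_\theta(z)=0$ if $\theta$ is equivalent to a vector that fits $z$, and $g_\theta(z)=1$ otherwise. If $\theta$ fits $z$, then $g_\theta(z)=0$. By Lemmas 7 and 9, if $g_\theta(z)=0$, then $\theta$ nearly fits $z$.

The theorem is trivial for $m<F$, so let $m\ge F$. A family of $M\ge F$ affine inequalities in $\mathbb R^F$ has at most $(eM/F)^F$ truth patterns. Hence the functions $g_\theta$ take at most $\Pi=(2emW/F)^F$ patterns on any $2m$ data sets.

We now use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of binary functions with at most $\Pi$ patterns on any $2m$ points, it implies that with probability at least $1-\delta$ every member satisfies

$$\mathbb E\,g\le\frac2m\sum_{k=1}^mg(z_k)+\frac{4\ln(4\Pi/\delta)}m .$$

For $g=g_\theta$, the left side is at least $err(\theta)$ and the first term on the right is at most $2\,\widehat{err}(\theta)$. Since $F\le m$, we have $\ln\Pi=O(F\log(mK\Lambda/r))$. ■

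## Proof of Theorem 3

A *switch of order $N$* consists of weight vectors $\theta(1),\dots,\theta(N)$ on at most four features, together with a data set $z_I$ for each nonempty $I\subseteq\{1,\dots,N\}$, such that

* if $s\notin I$, then $\theta(s)$ fits $z_I$;
* if $s\in I$, then under $\theta(s)$ the target $\mathcal C$ of $z_I$ has $\mathit{gap}(\mathcal C)>2r\Delta_2$, so $\theta(s)$ does not nearly fit $z_I$.

The switch is *two-sided* if each $z_I$ has a second clustering $\mathcal C'$, with $CE(\mathcal C,\mathcal C')=1/2$, which $\theta(s)$ fits with $\omega=2$ for all $s\in I$. This property implies the second condition above. Otherwise Proposition 1, applied with $q=\mathit{gap}$, would put one clustering within $32r<1/4$ of both $\mathcal C$ and $\mathcal C'$.

We construct the five switches of Table 2 for all sufficiently large $N$. Asymptotic notation refers to $N\to\infty$ and is uniform in $s$ and $I$.

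Table 2: **The five switches.** A, B and C are two-sided. The last column gives the factor of $\Lambda$ for which each switch accounts.

| | Features | $q$ | Points | Eigengap at least | $\omega$ | Factor |
|---|---|---|---|---|---|---|
| A | coordinate | *MNCut* | $\le4N$ | $e^{-O(N^3)}$ | 2 | $\log(1/\gamma)$ |
| B | metric | *MNCut* | $e^{O(N^3)}$ | $1/3$ | 2 | $\log n$ |
| C | arbitrary | *MNCut* | $O(N^2)$ | $1/3$ | 2 | $n$ |
| D | coordinate | *MNCut* | $e^{O(N^3)}$ | $1/3$ | $e^{O(N^3)}$ | $\log\omega$ |
| E | coordinate | *gap* | $O(N^3)$ | $\Omega(N^{-12})$ | 2 | $1/\gamma$ |

**Lemma 10** *The two-sided switches A, B and C exist.*

**Proof** For $0\le t\le N$ let $a(t)=(4N-2t,\ N^2+t^2)$. For $1\le s\le N$,

$$(s,1)\cdot a(t)=\ell_s+(s-t)^2,\qquad \ell_s=N^2+4Ns-s^2\le4N^2. \tag{4}$$

*Switch A.* The points are $(\sigma a(t),\tau)\in\mathbb R^3$, for $t\in I$, $\sigma=\pm1$ and $\tau\in\{0,1\}$. The features are the absolute coordinate differences. The clustering $\mathcal C$ splits the points by $\sigma$, and $\mathcal C'$ splits them by $\tau$. Let $\theta(s)=N(s,\,1,\,2\ell_s+1)$, and call $\theta(s)^Tx_{ij}/N$ the length of a pair.

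Distinct points with the same $\sigma$ and $\tau$ have length between $1$ and $2sN+N^2\le\ell_s$. By (4), points with opposite $\sigma$ and the same $\tau$ have length $2\ell_s+(s-t)^2+(s-t')^2$. A difference in $\tau$ adds $2\ell_s+1$.

If $s\notin I$, the clusters of $\mathcal C$ are connected by pairs of length at most $2\ell_s+1$, and pairs across $\mathcal C$ have length at least $2\ell_s+2$. If $s\in I$, the same holds for $\mathcal C'$ with the lengths $2\ell_s$ and $2\ell_s+1$. In either case there is a $w\ge e^{-9N^3}$ such that each cluster is connected by similarities at least $w$, while similarities across are at most $we^{-N}$. In particular $\mu_2\le \mathit{MNCut}\le2\nu we^{-N}$.

If $v$ vanishes at a chosen point of each cluster, Cauchy–Schwarz along a path gives $v_i^2\le\nu\mathcal E(v)/w$. Such vectors form a subspace of codimension 2, so $\mu_3\ge w/\nu^3$. Therefore $\Delta_2\ge w/(2\nu^3)$ and $\mathit{MNCut}=o(\Delta_2)$. All degrees lie in $[1,2]$.

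*Switches B and C.* Take a prime $p$ between $2N$ and $4N$. The points are

$$(\sigma,\tau,u,k)\in\{0,1\}^2\times\mathbb F_p^2\times\{1,\dots,M\}.$$

Again $\mathcal C$ splits by $\sigma$ and $\mathcal C'$ by $\tau$. A pair has *type* $t\in\{1,\dots,N\}$ if two conditions hold. First, $u\ne u'$ and the line through them has slope $2t-1$ or $2t$. Second, the points share $\sigma$ if $t\notin I$, and share $\tau$ if $t\in I$. All other pairs of distinct points have type 0.

Let $A_s$ be the adjacency matrix of the pairs of type $s$. It has two diagonal blocks, given by $\mathcal C$ if $s\notin I$ and by $\mathcal C'$ if $s\in I$. Each block is the Kronecker product of the all-ones matrix of size $2M$ with the $p\times p$ rook graph, whose eigenvalues are $2(p-1)$, $p-2$ and $-2$. So $A_s$ is regular of degree $4M(p-1)$ and has $\mu_3\ge1/2$.

For B, give the pairs of type $t$ the features $a(t)$, and take $\theta(s)=N(s,1)$ and $M=\lceil e^{4N^3}\rceil$. Each feature varies by a factor of at most 2 over pairs of distinct points, so it is a metric. By (4), $e^{N\ell_s}S-A_s$ is non-negative, with row sums at most $M+4p^2Me^{-N}=o(Mp)$.

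For C, give the pairs of type $t$ the features $(N^{-t},N^t)$, and take $\theta(s)=(N^s,N^{-s})$ and $M=1$. Then $\theta(s)^Tx_{ij}$ equals 2 on type $s$ and is at least $N$ on the other types. So $e^2S-A_s$ is non-negative, with row sums at most $e^2(1+4p^2e^{-N})=o(p)$.

Rescaling $S$ changes none of the conditions in (2). In both cases we apply Lemma 5 to $A_s$, with $\gamma=1$ and $\eta=o(1)$. It gives $\mathit{MNCut}=o(1)$, $\Delta_2\ge1/2-o(1)$, and degrees equal up to a factor $1+o(1)$. ■

**Lemma 11** *The switches D and E exist.*

**Proof** Both use $V=X\times\{0,1\}$, where $X$ is a collection of points in $\mathbb R^3$. The features are the absolute coordinate differences, and the target clusters are the two copies of $X$.

Let $P_X$ be the random walk matrix of $X$ alone. Its eigenvalues $\lambda_k^X$ are non-negative, because the kernel is positive definite. Put $\alpha=1-\lambda_2^X$ and $\beta=2/(1+e^{\theta_4})$. By choosing $\theta_4$ we can give $\beta$ any value in $(0,1]$. The target has $\mathit{MNCut}=\beta$, and $P$ is a Kronecker product with eigenvalues $\lambda_k^X$ and $(1-\beta)\lambda_k^X$. There are two cases.

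* If $\beta<\alpha$, then $\mathit{gap}=0$ and $\Delta_2=\alpha-\beta$.
* If $\alpha<\beta$, then $\mathit{gap}=\beta-\alpha\ge\Delta_2$, so $\mathit{gap}>2r\Delta_2$. The top two eigenvectors take the same values on both copies of $X$.

*Switch D.* Let $X$ consist of $M=\lceil e^{2N^3-N/2}\rceil$ points at the origin, and one *satellite* $(2t,\ N^2-t^2,\ 1)$ for each $t\in I$. Take the weights $N(s,\ 1,\ N^2-s^2)$ and $\beta=1/N$.

The total similarity of satellite $t$ to the origin is $Me^{-2N^3+N(s-t)^2}$. This is at least $e^{N/2}$ if $t\ne s$, and at most $2e^{-N/2}$ if $t=s$. Two satellites have similarity at most $e^{-2N}$.

If $s\notin I$, then $\lambda_2^X\le\operatorname{trace}P_X-1\le Ne^{-N/2}$, so $\Delta_2=1-o(1)$. The degree condition holds with $\omega=\nu$. If $s\in I$, cutting off satellite $s$ shows that $\alpha=O(e^{-N/2})<\beta$.

*Switch E.* Let $X$ consist of a *spine* of points $(0,0,u)$, for integers $|u|\le N^3$, and one satellite $(2t,\ 10N^2\ln N-t^2,\ Nt)$ for each $t\in I$. Take the weights $(s/N^2,\ 1/N^2,\ 2)$.

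Let $c_0=\sum_{u\in\mathbb Z}e^{-2|u|}<1.4$ and $w=c_0N^{-10}e^{-s^2/N^2}$. The total similarity of satellite $t$ to the spine is

$$w_t=w\,e^{(s-t)^2/N^2}\big(1+O(e^{-N})\big)=\Theta(N^{-10}). \tag{5}$$

Two satellites have similarity at most $e^{-2N}$. All degrees in $X$ lie in $[1,2]$, and those of the satellites are $1+O(N^{-10})$. With $w_*=\min_{t\in I}w_t$, we claim that

$$\alpha=w_*\big(1+O(N^{-3})\big). \tag{6}$$

Cutting off the satellite that attains $w_*$ gives the upper bound, because the rest of $X$ has volume at least $N^3$.

For the lower bound, let $v$ vanish at the origin, and let $\phi$ be the maximum of $|v|$ on the spine. Consecutive spine points contribute at least $e^{-2}N^{-3}\phi^2$ to $\mathcal E(v)$. For a satellite $t$ and a spine point $u$, use $(v_t-v_u)^2\ge(1-N^{-3})v_t^2-N^3\phi^2$. This gives

$$\mathcal E(v)\ge\big(e^{-2}N^{-3}-O(N^{-6})\big)\phi^2+(1-N^{-3})\,w_*\sum_{t\in I}v_t^2,$$

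while

$$v^TDv\le6N^3\phi^2+\big(1+O(N^{-10})\big)\sum_{t\in I}v_t^2 .$$

The coefficients of $\phi^2$ have ratio $\Omega(N^{-6})>w_*$. So $\mathcal R(v)\ge w_*(1-O(N^{-3}))$ on a subspace of codimension 1, which proves (6).

Now take $\beta=w(1+N^{-2}/2)$, which does not depend on $I$. By (5) and (6), we have $\alpha<\beta$ if $s\in I$, and $\alpha-\beta=\Omega(N^{-12})$ if $s\notin I$. ■

It remains to turn a switch into a distribution. Each entry $\Lambda$ of Table 1 is at most twice the product of two factors from Table 2, one of which depends on $\gamma$. Both corresponding switches are allowed in that case of Table 1, since the feature classes are nested and a fit for the *MNCut* is a fit for the gap.

Let $\psi$ be the larger factor, and use its switch with $N=\lfloor\min\{\psi,n\}^{1/13}\rfloor$. For small $\gamma_0$ and large $n_0$, this $N$ is large and the switch respects the given $n$, $\gamma$ and $\omega$. In the setting of part (b), the switch is A, B or C.

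Let $k=\lfloor\log_2N\rfloor$. For $j=1,\dots,k$, let $I_j$ be the set of $s\le2^k$ for which the $j$-th binary digit of $s-1$ is 1. Form $\lfloor F/4\rfloor$ disjoint groups of four features. On each group place copies of $z_{I_1},\dots,z_{I_k}$, with all other features zero. This gives

$$d=k\lfloor F/4\rfloor=\Omega\big(F\log\min\{\Lambda,n\}\big)$$

data sets. By choosing $s$ separately in each group, we can put any prescribed subset of them in the case $s\in I$, and the others in the case $s\notin I$.

Let $d'=\min\{d-1,m\}$. Give probability $1/(2m)$ to each of $d'$ of the data sets, and the remaining probability to one more. Each of the first $d'$ is absent from the training sample with probability at least $1/2$. The expected mass of the absent data sets is therefore at least $d'/(4m)$.

For (a), one weight vector fits all $d$ data sets. Another fits every data set in the sample and does not nearly fit any absent one. So the expectation in (a) is at least $d'/(4m)$.

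For (b), choose the target of each data set independently and uniformly between $\mathcal C$ and $\mathcal C'$. Whatever the choices, one weight vector fits them all. On a test set absent from the sample, the output of the rule is independent of the target. Since $CE(\mathcal C,\mathcal C')=1/2$, its error is then at least $1/4$ with probability at least $1/2$. Hence for some fixed choice of targets the rule fails with probability at least $d'/(8m)$.

For small enough $c$ we have $d'/(8m)\ge\varepsilon$, which proves both parts. ■
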